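# Underdeterminism and Its Siblings: All Compact Frameworks on Finite Ranges That Satisfy the Graphoid Axioms

Claude

*Autonomous unpublished manuscript*

Probabilities are one way of leaving an outcome open. Bare possibilities are another. How many more can a theory of causation use?

Wysocki's "The Underdeterministic Framework" (henceforth UF) lets structural equations return sets of possible values. It argues that the result belongs next to deterministic and probabilistic causation because it passes the same test: the graphoid axioms, the causal Markov condition, and three desiderata on type causation. Here, I find everything else that passes, under two restrictions. Variables have finite ranges, and the framework is *compact*: its states form compact Hausdorff spaces and combine continuously.

After motivating the question (§1), I define frameworks without assuming any numbers, ordering, or degrees of plausibility (§2). The graphoid axioms by themselves force states to be determined by weights in a semiring (§3). The main result (§4) is that the compact frameworks satisfying the axioms are exactly the *forest frameworks*. These consist of nested layers of possibility, plain or graded, with determinism and probability allowed only at the tips. If, in addition, effects depend on their causes however the cause is left open, exactly five nontrivial frameworks remain (§5). The proofs are in §7.

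## 1 Motivation

Passing a test means little until you know what else passes. If countless unrelated calculi supported causal reasoning, underdeterminism would be one curiosity among many. If every such calculus is built from determinism, probability, and possibility, then UF has identified a basic kind of causal dependence.

The usual uniqueness theorems can't settle this, for they assume too much. Cox (1946) begins with real-valued plausibilities of events, and even then needs further assumptions (Halpern, 1999). Abstract calculi for Bayesian networks begin with degrees and operations on them (Darwiche & Ginsberg, 1992; Halpern, 2001). In categorical probability, weights in a given semiring are a standard source of examples (Fritz et al., 2023), but examples don't tell you what else there is.

The closest result I know is the dichotomy of Cho, Westerbaan, and van de Wetering (2020), which builds on Westerbaan, Westerbaan, and van de Wetering (2020). It says that a nontrivial countably additive theory with normalization has either {0, 1} or [0, 1] as its scalars. Their axioms make the weight of an event determine the weight of its negation. That excludes underdeterminism from the outset: learning that it may rain doesn't tell you whether it may stay dry.

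I borrow from several other sources. Semirings have been extracted from abstract operations that include a suitable join or addition (Kearnes, 1995; Coumans & Jacobs, 2013); I assume neither. Nesting chains along a partial order is the poset product construction from many-valued logic, where it describes the finite BL-algebras (Jipsen & Montagna, 2009). The connected scales come from the theory of topological semigroups (Faucett, 1955; Mostert & Shields, 1957). What I add is the proof that the graphoid axioms and compactness force all this structure, and that they allow nothing else.

## 2 Frameworks

The wind may be calm or strong. If it's calm, the ferry will sail; if it's strong, the ferry may sail or stay in port. To model the case in any framework, you must be able to say how a variable stands and to pass that information through an equation.

A *range* is a nonempty finite set. A *framework* T assigns to each range X a set T(X) of *states*. Each value x has a *settled* state, also written x. For a state p ∈ T(X) and an equation k: X → T(Y), there is a state p[k] ∈ T(Y), which says how the output stands when the input stands as p. This *composition* obeys

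x[k] = k(x),  p[x ↦ x] = p,  p[k][l] = p[x ↦ k(x)[l]],  p[x ↦ q] = q.  (1)

The last law says that an input which makes no difference can be ignored. (In categorical terms, a framework is a finitary affine monad.) The *trivial* framework has one state on each range.

A function f sends p to p[x ↦ f(x)]. This defines marginals, and it lets me treat a state on a subset of X as a state on X. A *model* gives each variable of an acyclic diagram an equation from its parents' values to states. Its *solution* is the joint state obtained by composing the equations in topological order. An intervention replaces an equation with a state.

A *reading* of T in T′ is a family of maps T(X) → T′(X) that preserves settled states and composition. An injective reading is an embedding, and a bijective one an isomorphism. T is *compact* if the sets T(X) can be given compact Hausdorff topologies that make p[k] jointly continuous in p and the states k(x). Any framework with finitely many states on each range is compact.

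Every commutative semiring R yields a *weight framework* D(R). Its states are the functions p: X → R that sum to 1, and

p\[k](y) = Σₓ p(x) k(x)(y).  (2)

The following semirings are the *basic scales*.

- The *deterministic* scale is ℕ. One value gets weight 1, and the rest get 0.
- The *probabilistic* scale is [0, ∞).
- The *ranking* scales are {0, 1, …, n} for n ≥ 1, {0, 1, …, ∞}, [0, 1], and [0, ∞]. Their sum is the minimum, and their product is addition cut off at the top rank.

Ranks measure how far-fetched a possibility is (Spohn, 1988). The top rank means *impossible* and is the semiring's zero. Rank zero means *fully possible* and is the semiring's one. From now on, weights 0 and 1 are always the semiring's zero and one. The *support* of a state is the set of values with nonzero weight, and its *core* is the set of values with weight 1.

The smallest ranking scale, with n = 1, is the *underdeterministic* scale. Its states are nonempty sets of values, and (2) is UF's rule for solving a model.

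## 3 Independence and the graphoid axioms

Let X, Y, and Z be disjoint tuples of variables with joint state w. Say that X ⫫ Y | Z if w can be generated by a fork, that is, if for some r, k, and l,

w = r[z ↦ k(z)[x ↦ l(z)[y ↦ (z, x, y)]]].  (3)

This is the categorical notion of conditional independence (Cho & Jacobs, 2019; Fritz, 2020). For probabilities it's the usual notion, and for sets of values it's UF's.

A *graphoid framework* is one in which every joint state satisfies the four axioms used in UF:

1. *Symmetry.* If X ⫫ Y | Z, then Y ⫫ X | Z.
2. *Decomposition.* If XW ⫫ Y | Z, then X ⫫ Y | Z.
3. *Weak union.* If XW ⫫ Y | Z, then X ⫫ Y | ZW.
4. *Contraction.* If X ⫫ Y | Z and W ⫫ Y | ZX, then XW ⫫ Y | Z.

The axioms amount to two familiar conditions (§7.2). Unconnected variables can be solved in either order,

p[x ↦ q[y ↦ k(x, y)]] = q[y ↦ p[x ↦ k(x, y)]],  (4)

and every joint state w on X × Y has a conditional: for some p and k,

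w = p[x ↦ k(x)[y ↦ (x, y)]].  (5)

Nothing so far says that a state is determined by how it treats individual values. That follows.

**The weight theorem.** *Every graphoid framework, compact or not, embeds in D(R) for some commutative semiring R.*

The proof (§§7.4–7.6) uses von Neumann's (1951) way of getting a fair coin from a biased one: toss it twice, and condition on the tosses differing. Where this can be done, the fair coin lets you add weights. Where it can't, the framework is deterministic.

## 4 Forests

Return to the ferry. You might hold that the wind can be calm, strong, or a hurricane, and also that these have chances .7, .3, and 0. You are then using two scales at once. They are linked, since whatever has positive chance must be possible. I'll now generalize this link.

A *forest* is a partially ordered set of *nodes*, finite or infinite, in which the predecessors of each node are linearly ordered. Each node carries a basic scale. Deterministic and probabilistic nodes, called *tips*, must be maximal. Some underdeterministic nodes may be marked as *limit nodes*, provided they have predecessors but no greatest one.

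A state of the *forest framework* gives each node n a state pₙ on its scale, so that

support(pₙ) ⊆ core(pₘ) whenever m < n,  (6)

support(pₙ) = ⋂ {core(pₘ) : m < n} whenever n is a limit node.  (7)

Composition is performed node by node. Thus, a node discriminates only among the values that every node beneath it treats as fully possible. Here are some examples.

| Forest | What a state is |
|---|---|
| One node | A state on a basic scale |
| An underdeterministic root under a deterministic tip | A set of possibilities, one of them actual |
| An underdeterministic root under a probabilistic tip | Chances, with some chance-zero values still possible |
| A chain of underdeterministic nodes | Nested spheres of possibility, as in Lewis (1973) |
| The chain (0, 1], all nodes being limit nodes | A possibility distribution composed by max and min (Dubois & Prade, 1988) |
| Incomparable probabilistic nodes | An indexed family of probability distributions |
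| No nodes | The state of the trivial framework |

**The forest theorem.** *A framework is compact and graphoid iff it's isomorphic to a forest framework. A graphoid framework with finitely many states on each range comes from a finite forest of finite ranking scales and deterministic tips.*

The hypotheses exclude some real options. Closed convex sets of distributions violate (4), since a free choice made after a fair toss can be sure to match the toss, while one made before it can't. Weights in the two-element field violate (5), since nonzero weights can have a zero marginal. Rational-valued probabilities satisfy the axioms but aren't compact.

The theorem reduces causal questions to the basic scales. Following UF, say that X *causes* Y if, with some other variables frozen at some values, setting X to two different values yields different states of Y. A model in a forest framework is a family of models on the same diagram, one per node. *An independence holds iff it holds at every node, and X causes Y iff it does at some node* (§7.10).

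The theorem also sharpens one of UF's motivating examples. A *fair infinite lottery* assigns a state u(f) ∈ T(X) to each way f: ℕ → X of sorting the tickets into finitely many classes. Two things are required: each function g sends u(f) to u(g ∘ f), and permuting the tickets changes nothing. *A forest framework admits a fair infinite lottery iff it has no tips* (§7.10). So, among compact graphoid frameworks, such lotteries belong exactly to those made of possibility alone.

## 5 Type causation

UF takes three desiderata from Hausman and Woodward (1999). Causes and effects should be dependent; dependent variables should be related by causation or a common cause; and fixing the intermediaries should cut a cause off from its effect. The last two, like the Markov condition, hold in every graphoid framework (§7.10).

The first has bite. UF tests it by leaving the cause open between two values that make a difference to the effect. Call a state on {0, 1} a *coin*. UF has just one unsettled coin, but other frameworks have many, and I'll require the test to work with any of them. The *dependence condition* says that for every unsettled coin a and all states p ≠ q, X and Y are dependent in the model

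X ← a,  Y ← p if X = 1 and q if X = 0.  (8)

**The sibling theorem.** *Up to isomorphism, exactly five nontrivial compact graphoid frameworks satisfy the dependence condition: the deterministic framework, the underdeterministic framework, ranks in {0, 1, …, ∞}, ranks in [0, ∞], and the probabilistic framework.*

Only the first two have finitely many states on each range. Hence, *the underdeterministic framework is the only nontrivial, non-deterministic graphoid framework that has finitely many states on each range and satisfies the dependence condition.*

Probability can be singled out causally too. Let an unsettled coin be the sole parent of two binary variables and make a difference to each. Must they be dependent? With probabilities they must, as their covariance is a product of nonzero factors (Reichenbach, 1956). UF's model (18) shows that they needn't be with possibilities, and that model is available on every ranking scale. So probability is the only non-deterministic sibling in which the answer is yes.

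## 6 Conclusion

On finite ranges, the graphoid axioms and compactness leave three ingredients: determinism, probability, and possibility, the last with or without grades. They also leave one way of combining the ingredients, which is to nest them along a forest. The dependence condition rules out the combinations, and a demand for finitely many states then leaves determinism with exactly one nontrivial sibling, the one UF describes.

## 7 Proofs

### 7.1 Prerequisites

Compact spaces are Hausdorff throughout, and a semiring may have 0 = 1. I use four known facts.

**(A)** The quotient of a compact space by a closed equivalence relation is compact. Continuous operations that respect the relation remain continuous.

**(B)** In a compact space with a closed partial order, every upward (downward) directed set converges, as a net, to its supremum (infimum). If the order is linear, the topology is the order topology (Gierz et al., 2003, ch. VI).

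**(C)** A compact Boolean algebra with continuous operations is atomic (Strauss, 1968).

**(D)** Take a linearly ordered monoid that is compact and connected in its order topology and has a continuous product. Suppose its top is its identity, its bottom is a zero, and these two distinct elements are its only idempotents. Then it's isomorphic, as an ordered monoid, to [0, 1] under xy or under max(x + y − 1, 0) (Faucett, 1955; Mostert & Shields, 1957; Clifford, 1958). These are the ranking scales [0, ∞] and [0, 1].

For a coin a, write a(p, q) for a[1 ↦ p, 0 ↦ q]. Define

ā = a(0, 1),  ab = a(b, 0),  a △ b = a(b̄, b).

These say that the toss shows 0, that two tosses both show 1, and that two tosses differ. The product is associative; under (4), it and △ are commutative. A coin h is *fair* if h = h̄.

For w ∈ T(X) and an event E ⊆ X, the coin w⟨E⟩ is the image of w under E's indicator. I write p ⊗ q for p[x ↦ q[y ↦ (x, y)]], and ∗ for a fresh value.

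### 7.2 Graphoid axioms

Assume the axioms. Symmetry says that p ⊗ q equals q′[y ↦ p′[x ↦ (x, y)]] for some p′ and q′. Taking marginals gives p′ = p and q′ = q, and composing with k gives (4). If V has one value, then XY ⫫ V | ∅. Weak union gives Y ⫫ V | X, which is (5).

Conversely, assume (4) and (5). Then X ⫫ Y | Z says that the joint state arises from its ZX-marginal by generating Y from Z alone. Symmetry follows from (4), and decomposition follows by taking marginals. Weak union holds because an equation in Z is also one in ZW. Under the premises of contraction, you can start with ZX, generate Y from Z, and then generate W from ZX. Exchanging the last two steps by (4) gives the conclusion.

In a graphoid framework, any state w on X can be *split* along a nonempty proper event E:

w = w⟨E⟩(w′, w″) for some w′ ∈ T(E) and w″ ∈ T(X∖E).  (9)

To see this, apply (5) to the joint state of E's indicator i and the value x. Then map (i, x) to rᵢ(x), where r₁ retracts X onto E and r₀ retracts X onto X∖E. This map recovers w and puts the two conditionals on the required sets.

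### 7.3 Forest frameworks are compact and graphoid

First suppose that no node is marked as a limit. Let W° consist of the families r = (rₙ) of weights such that rₙ ≠ 0 implies rₘ = 1 for all m < n. Non-maximal nodes carry ranking scales, on which 1 + u = 1. So W° is a subsemiring of the product of the scales, and the forest framework is D(W°). This gives (4). Each basic scale yields a compact framework, and (6) is a closed condition, so D(W°) is compact.

For (5), take a joint state w with marginal p, and fix x. I construct the conditional k = k(x) node by node. The set S = {n : pₙ(x) ≠ 0} is closed downward.

For n ∈ S, normalize wₙ(x, ·). At a tip, divide by pₙ(x). At a ranking node, subtract the least rank from the ranks of the possible values and leave the others impossible. If m < n are both in S, then pₘ(x) = 1 and kₘ = wₘ(x, ·), so (6) holds between them.

For n ∉ S, let Kₙ be the intersection of the cores of the kₘ with m ∈ S and m < n, or the whole range if there are none. The cores are nested, finite, and nonempty, so Kₙ is nonempty. At a ranking node, let kₙ be the indicator of Kₙ. At a tip, let it be settled on a member of Kₙ. Comparable nodes outside S have the same Kₙ, so (6) holds throughout. At every node, w(x, y) = p(x)k(y).

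Now allow limit nodes, and let W° be the semiring obtained by ignoring the marks. Define κ(r) by resetting each limit coordinate n to 1 if rₘ = 1 for all m < n, and to 0 otherwise. Since limit nodes have no greatest predecessor, κ is a retraction of W° onto the set W of its fixed points.

The map κ preserves 0, 1, and products. It preserves sums too: if rₘ ≠ 1 and sₗ ≠ 1 for some m, l < n, then r + s differs from 1 at the greater of m and l. So the forest framework is D(W), a quotient of D(W°), and it inherits (4) and (5).

Finally, κ(r) = κ(s) iff r and s agree off the limit nodes and, for all m < n, rₙ ≠ 0 implies sₘ = 1 and sₙ ≠ 0 implies rₘ = 1. These conditions are closed. By (A), D(W) is compact.

### 7.4 Negligible events

From here through §7.9, T is a graphoid framework.

A set N of coins is an *ideal* if, for every state w, the events E with w⟨E⟩ ∈ N include ∅ and are closed under subsets and unions. Call these events *negligible*. Considering two tosses shows that

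a ∈ N implies ab ∈ N,  and  da, dā ∈ N implies d ∈ N.  (10)

For states p and q on the same range, let

N(p, q) = {t : t(p, ∗) = t(q, ∗)}.

If t ∈ N(p, q), substituting for ∗ gives t(p, r) = t(q, r) for every r. In particular, 1 ∈ N(p, q) iff p = q.

*N(p, q) is an ideal.* It contains 0. If t belongs to it, so does ct, because (ct)(p, ∗) = c(t(p, ∗), ∗). That handles subsets, since E ⊆ F implies w⟨E⟩ = w⟨F⟩c for some c, by (9). For unions, it suffices to take disjoint nonempty negligible E and F. Start with the state that runs w and returns p on E ∪ F and ∗ elsewhere. Splitting along E lets you replace p with q on E. Splitting along F then lets you do so on F.

Fix a coin t, and identify p with q whenever t ∈ N(p, q). This respects composition in both arguments. Indeed, t(p[k], ∗) results from t(p, ∗) by substitution, and by (4) it also equals p[x ↦ t(k(x), ∗)]. Call the quotient framework Tₜ. It inherits (4) and (5). By (A), it's compact if T is.

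*If t = a △ a, then Tₜ has a fair coin.* Map the outcomes of a ⊗ a by (1, 0) ↦ 1, (0, 1) ↦ 0, and the rest to ∗. By (9), the resulting state is t(h, ∗) for some coin h. By (4), it's unchanged when 0 and 1 are exchanged. So t ∈ N(h, h̄).

### 7.5 A fair coin yields weights

In a semiring, write u ≤ v if u + z = v for some z. Call a commutative semiring *regular* if 2 is invertible, every element is at most some 2ⁿ, and for all u and v there are c and c′ with

c + c′ = 1,  u = (u + v)c,  v = (u + v)c′.  (11)

Iterating (11) shows that every finite family (uₓ) can be *normalized*: uₓ = (Σ u)p(x) for some state p of the weight framework.

*If T has a fair coin h, then T ≅ D(R) for a regular R.*

**The semiring.** Write a ⊕ b for h(a, b). By fairness, (1), and (4), this operation is commutative, products distribute over it, and

a ⊕ a = a,  a ⊕ 0 = ha,  (a ⊕ b) ⊕ (c ⊕ d) = (a ⊕ c) ⊕ (b ⊕ d).

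Let R consist of fractions a/hⁿ, where a/hⁿ = b/hᵐ iff hʲ⁺ᵐa = hʲ⁺ⁿb for some j. Multiply fractions as usual, and put

a/hⁿ + b/hⁿ = (a ⊕ b)/hⁿ⁺¹.

Distributivity over ⊕ makes this sum well defined and makes products distribute over it. It's commutative and has 0 as its identity. It's associative because the sum of a/hⁿ + b/hⁿ and c/hⁿ is ((a ⊕ b) ⊕ (c ⊕ 0))/hⁿ⁺², which is symmetric in a, b, and c. Write |a| for a/1. Then |h| + |h| = 1.

**The reading.** Let k map values to coins, and let k_E equal k on E and 0 elsewhere. For disjoint E and F, (4) gives w[k_E] ⊕ w[k_F] = w[k_(E∪F)] ⊕ 0. So |w[k_E]| is additive in E. For E = {x}, w[k_E] is the product of w⟨x⟩ and k(x). Hence

|w[k]| = Σₓ |w⟨x⟩| |k(x)|.

Therefore, giving each x the weight |w⟨x⟩| is a reading of T in D(R). Also, |a| + |ā| = 1, so a/hⁿ ≤ 2ⁿ.

**Injectivity.** Suppose p and q get the same weights. Let p_E be p with all values outside E replaced by ∗. I claim that hʲ(p_E, ∗) = hʲ(q_E, ∗) for all large j.

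For E = {x}, this holds because p_E = p⟨x⟩(x, ∗), and hʲp⟨x⟩ = hʲq⟨x⟩ for large j. It extends to disjoint unions by (4), because h(p_(E∪F), ∗) = h(p_E, p_F).

Taking E to be the whole range gives hʲ ∈ N(p, q). Every outcome of j tosses of h has the coin hʲ. So all these outcomes are negligible, 1 ∈ N(p, q), and p = q.

**Regularity and surjectivity.** Given u = a/hⁿ and v = b/hⁿ, split h(a(1, ∗), b(0, ∗)) as s(c, ∗). Comparing weights gives |a|/2 = |s||c| and |b|/2 = |s||c̄|. So (11) holds with |c| and |c̄|, the weights of a coin of T. By iteration, any finite family is normalized by a state of T. A family that sums to 1 therefore consists of the weights of that state.

### 7.6 The weight theorem

Let J be the union of the ideals N(c, c̄) over all coins c. If c is fair in some Tₜ, so is b △ c = b(c̄, c), for every b. Thus b △ c is fair wherever b or c is. The union is therefore directed, and J is an ideal. By §7.4, J contains every a △ a, and hence every aā.

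Call a reading in the deterministic framework a *deterministic reading*.

*A coin d lies outside J iff some deterministic reading sends d to 1.*

If φ(d) = 1, then d(c, ∗) = d(c̄, ∗) would give φ(c) = φ(c̄), which is impossible.

Conversely, let d ∉ J. By Zorn's lemma, take an ideal M ⊇ J that is maximal among those omitting d. For any coin a, the set {b : ba ∈ M} is an ideal, since w⟨E⟩a = (w ⊗ a)⟨E × {1}⟩. It contains M and ā. So if neither a nor ā were in M, maximality would put both da and dā in M, contradicting (10). Also, 1 ∉ M by (10).

Consequently, for any state w, exactly one event of each complementary pair is M-negligible. As ranges are finite, the negligible events are those that omit a particular value φ(w). The map φ preserves settled states, commutes with functions, and sends d to 1.

To see that it preserves composition, form the joint state w of p and k as in (5). Then φ(w) = (x, y), with x = φ(p) and y = φ(p[k]). The coin w⟨(x, y)⟩ is the product of p⟨x⟩ and k(x)⟨y⟩, and it isn't in M. So k(x)⟨y⟩ ∉ M, which means that y = φ(k(x)).

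Next, for states p and q on X, let d be the coin (p ⊗ q)⟨{(x, y) : x ≠ y}⟩.

*If d ∈ N(c, c̄), t = c △ c, and p and q coincide in Tₜ, then p = q.*

Assume X has at least two values, since otherwise it has only one state. Split p ⊗ q along the event x ≠ y and take marginals. This gives p = d(p′, r) and q = d(q′, r), with the same r because the two marginals of a state on the diagonal agree. By (4), t(p, q) = d(t(p′, q′), r). Since d ∈ N(c, c̄) ⊆ N(t, t̄), you can replace t with t̄ here. So t(p, q) = t(q, p), and

p = t(p, p) = t(q, p) = t(p, q) = t(q, q) = q.

Now let p ≠ q. If d ∉ J, a deterministic reading sends d to 1 and so distinguishes p from q. If d ∈ J, they differ in some Tₜ that has a fair coin, and this is a weight framework by §7.5. So T embeds in a product of weight frameworks, which is the weight framework of the product semiring. The weight theorem follows.

### 7.7 The probabilistic part

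Let R be regular, and let U = {u : u ≤ 1}. By (11), u ≤ v iff u ∈ vU. Moreover,

u + w = u and s ≤ w imply u + s = u.  (12)

Indeed, if s = wc and c + c′ = 1, then u + s = c(u + w) + c′u = u. It follows from (12) that ≤ is antisymmetric.

Call R *compact* if U has a compact topology in which uv and (u + v)/2 are continuous. The order on U is then closed, being the image of (v, c) ↦ (vc, v).

If T in §7.5 is compact, so is its R. The elements of U are the weights |a|, and |a| = |b| iff ha = hb. For the nontrivial direction, ha has weights |a|/2 and (1 + |ā|)/2, and |a| = |b| gives

1 + |ā| = |b| + |b̄| + |ā| = 1 + |b̄|.

So (A) applies.

From now on, R is compact and regular. Its quotient by any congruence that is closed on U is again compact and regular; by (11), the quotient's elements below 1 are the images of U. By normalization, every state of the quotient lifts to a state of D(R).

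I use two kinds of closed congruence. If e² = e in U, identify x and y when ex = ey. If v + v = v in U, identify them when x + v = y + v. The latter respects products because vz ≤ 2ⁿv = v for some n, so vz + v = v by (12).

For u ∈ U, the powers uⁿ decrease to an idempotent u^∞, by (B). Let ε = (1/2)^∞. Then ε/2 = ε, so ε + ε = ε, and hence 1 + ε = 1. Define two quotients of R:

- Q, by εx = εy. In Q, 1 + 1 = 1.
- A, by x + ε = y + ε. In A, 2⁻ⁿ converges to 0.

*The map R → Q × A is injective.* Suppose εu = εv and s = u + ε = v + ε. By (11), write u = sc and ε = sc′ with c + c′ = 1. Since v ≤ s, we have vc ≤ u and vc′ ≤ ε. The latter gives vc′ = εvc′ = εuc′ ≤ εu. So v = vc + vc′ ≤ u + εu = u. Symmetrically, u ≤ v.

Now work in A. Addition cancels: x + w = y + w implies 2ⁿx + w = 2ⁿy + w, so you can rescale into U, divide by 2ⁿ, and take limits. Thus each u ≤ 1 has a unique complement 1 − u, which is continuous in u because its graph is closed.

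The idempotents below 1 therefore form a compact Boolean algebra. By (B) and (C), the finite sums of its atoms converge to 1. So the quotients fA, for atoms f, jointly distinguish the elements of A.

*Each fA is the probabilistic scale.* Work in fA, whose only idempotents in U are 0 and 1. If x, y ≤ 1, xy = 0, and y ≠ 0, then x = x(1 − y) = x(1 − y)^∞ = 0. So there are no zero divisors.

Given u, v ≤ 1, (B) and Zorn's lemma provide a maximal common lower bound w. Write u = w + x and v = w + y. Then w + xy is also a common lower bound, so xy = 0. Hence u = w or v = w, and the order is linear. (This step parallels Westerbaan et al., 2020.)

Let σ(u) be the real supremum of the dyadic rationals at most u. By linearity, u lies between dyadics arbitrarily close to σ(u), so σ preserves sums and products. If σ(z) = 0, then z ≤ 2⁻ⁿ for all n, and z = 0. With linearity, this makes σ injective. It's onto [0, ∞) because, by (B), bounded sets of dyadics have suprema. By (B) again, it's continuous on U.

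### 7.8 The ranking part

*Q is isomorphic to the semiring W of a forest without tips.*

In Q, every element is at most 1, and sums are joins. By (B), all suprema exist, and products distribute over them. The idempotents form a compact distributive lattice L, closed under suprema, whose meet is the product. For e ∈ L, x ≤ e iff xe = x.

For any x, y ∈ Q, there are c, c′ ∈ L with

c + c′ = 1,  yc ≤ x,  xc′ ≤ y.  (13)

Take c and c′ from (11), and replace them with c^∞ and c′^∞. These still sum to 1, because 1 = (c + c′)²ⁿ ≤ cⁿ + c′ⁿ. Every interval [g, d] of L satisfies (13) too, with top d: use cd + g and c′d + g.

Call a nonzero e ∈ L *prime* if it lies below c or below c′ whenever c, c′ ∈ L sum to 1. By (13), the elements of Q below a prime are linearly ordered. A nonzero idempotent below a prime is prime. The primes will be the nodes, and the main task is to show that there are enough of them.

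**First step.** *If g < d in L, there is b ∈ L with g < b ≤ d such that F(g, b) = {x ∈ L : xb ≰ g} is closed under products.*

The complemented elements of [g, d] form a compact Boolean algebra, since complementary pairs form a closed set. By (C), it has an atom b. Then [g, b] has no complemented elements other than its ends.

Suppose x, y ∈ [g, b] both exceed g but xy = g. Let x′ be the largest element of [g, b] with xx′ = g, and x″ the largest with x′x″ = g. Then y ≤ x′ and x ≤ x″. By (13), there are c and c′ in the interval with c + c′ = b, x″c ≤ x′, and x′c′ ≤ x″. Hence x″c = g = x′c′, so c ≤ x′ and c′ ≤ x″. Thus x′ and x″ are complements that both exceed g, a contradiction.

So elements of [g, b] that exceed g are closed under products. Applying this to xb + g and yb + g, for x, y ∈ F(g, b), proves the claim.

Such an F(g, b) is directed downward and contains a member of every pair in L that sums to 1. By (B), it converges to its infimum, which is therefore prime or 0.

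**Second step.** *The supremum f of the primes is 1.*

Suppose f < 1. Apply the first step to f < 1 to get b and F = F(f, b). As x decreases through F, xb + f converges to f, since inf F ≤ f. So some g = xb + f satisfies f < g < b. Note that g ∈ F.

Apply the first step again, to g < b, to get b₁ and F₁ = F(g, b₁). For each x ∈ F₁, (13) gives c + c′ = 1 with gc ≤ x and xc′ ≤ g. The latter puts xc′, and hence c′, outside F₁. So c′b₁ ≤ g.

Let x decrease through F₁ and take a cluster point of these pairs. Since inf F₁ ≤ f, it satisfies

c + c′ = 1,  gc ≤ f,  c′b₁ ≤ g.

Now g ∈ F and gc ∉ F, so c ∉ F; that is, cb ≤ f. But then b₁ = cb₁ + c′b₁ ≤ g, a contradiction.

**Third step: the scales.** For a prime e, let e⁻ be the supremum of the primes strictly below it, or 0 if there are none.

If e⁻ = e, mark e as a limit node. Let ρₑ(x) be 1 if x ≥ e, and 0 otherwise. This is a homomorphism to the underdeterministic scale, because the elements below e are linearly ordered.

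If e⁻ < e, let ρₑ(x) = xe + e⁻. This maps Q onto a compact regular quotient Sₑ, whose elements are those between e⁻ and e. It's linearly ordered, and its only idempotents are its zero and its one.

Work in Sₑ, where y^∞ = 0 for every y < 1. Suppose there's a greatest g < 1. Given x ≠ 0, take the largest n with x ≤ gⁿ, and write x = gⁿy. Maximality forces y = 1. So the nonzero elements are powers of g. The powers are distinct until they reach 0, as gⁿ = gⁿ⁺¹ implies gⁿ = g^∞. Hence Sₑ is a ranking scale {0, …, n} or {0, 1, …, ∞}.

Otherwise, the elements y < 1 converge to 1. Each x ≠ 0 is then the limit of the elements xy, and these are strictly smaller, since xy = x would give x = xy^∞ = 0. So the order is dense and complete, and Sₑ is connected. By (D), it's the ranking scale [0, 1] or [0, ∞].

At every node, ρₑ(x) = 1 iff x ≥ e, and ρₑ(x) ≠ 0 implies x ≥ e⁻. Therefore ρ = (ρₑ) is a homomorphism from Q to W.

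**Fourth step: ρ is bijective.** For r ∈ W, let r̂ₑ ∈ Q be 0 if rₑ is zero. Otherwise, let it be rₑ itself at an ordinary node, and e at a limit node. Put τ(r) = supₑ r̂ₑ.

First, take r = ρ(x). Each r̂ₑ is 0 or xe, so τ(r) ≤ x. By the second step, x = supₑ xe. Given y = xe ≠ 0, let f be the least idempotent above y, which exists by (B). Then f is prime, xf = y, and every smaller prime lies below y. If f is a limit node, y = f; otherwise, y > f⁻. Either way, y is the term for f in τ(r). So τ(r) = x.

Second, take any r ∈ W, put x = τ(r), and fix a prime e. Multiply each term of τ(r) by e.

- The term for e gives r̂ₑ.
- A nonzero term for a node above e gives e, and in that case r̂ₑ = e.
- The term for any other node f gives at most fe, an idempotent strictly below e.

If e is an ordinary node, it follows that xe + e⁻ = r̂ₑ + e⁻, so ρₑ(x) = rₑ. If e is a limit node and rₑ = 1, then x ≥ e. If e is a limit node and rₑ = 0, then r differs from 1 at some g < e and so vanishes above g. Every node f where r is nonzero then has fe ≤ g, so xe ≤ g < e. In all cases, ρ(x) = r.

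### 7.9 The forest theorem

One direction is §7.3. For the other, let T be compact and graphoid.

**The readings.** For d ∈ J, the sets {c : d ∈ N(c, c̄)} are closed, and by §7.6 any finitely many of them intersect. So a single coin c has N(c, c̄) = J. In particular, J is closed.

Put t = c △ c. Then t ∈ J ⊆ N(t, t̄). So t is fair in Tₜ, and every deterministic reading sends it to 0. By §7.6, states that agree in Tₜ and under all deterministic readings are equal.

Apply §§7.5 and 7.7 to Tₜ. You get a reading π of T in D(Q), and a probabilistic reading for each atom of A. Together, these distinguish the states of Tₜ.

Next, send each coin to the set of deterministic readings that map it to 1. The image is a Boolean algebra of sets. Two coins a and b have the same image iff a △ b ∈ J, so the algebra is compact by (A), and atomic by (C). Choose one reading from each atom. By atomicity, the chosen readings distinguish whatever coins the deterministic readings do. The same holds for states, since φ(p) = x iff φ(p⟨x⟩) = 1.

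List the probabilistic and the chosen deterministic readings as φᵢ, for i ∈ I. The readings π and φᵢ are each surjective, and they are jointly injective. Under each, weights depend continuously on the state. For a deterministic φᵢ, this is because containing a given atom and being disjoint from it are both closed conditions.

**Auxiliary coins.** Let s be a cluster point of the powers of t̄. The deterministic φᵢ send it to 1, and the probabilistic ones to 0. For each i, take a coin that represents the corresponding atom. Multiply it by s if φᵢ is deterministic, and by s̄ otherwise. The result is a coin bᵢ that φᵢ sends to 1 and every other φⱼ sends to 0.

Let g be the complement of a cluster point of the powers of t. Every φᵢ sends g to 1, while π gives weight 1 to both its outcomes.

**Attaching the tips.** Write ‖a‖ for the weight that π gives to a's showing 1. The set {‖a‖ : φᵢ(a) = 1} is compact and closed under products. By (B), it has a least element eᵢ, which is idempotent. Moreover,

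φᵢ(a) ≠ 0 implies ‖a‖ ≥ eᵢ.  (14)

For consider the coin saying that at least one of n tosses of a shows 1. Its π-weight is ‖a‖(1 + ‖ā‖ + … + ‖ā‖ⁿ⁻¹) = ‖a‖, while its φᵢ-weight tends to 1. A cluster point of these coins establishes (14).

Any two elements of Q that sum to 1 are ‖a‖ and ‖ā‖ for some a. So, by (14), eᵢ is prime or 0. Add i to the forest of §7.8 as a tip whose predecessors are the primes e ≤ eᵢ. Condition (6) for this tip says that the values in the support of φᵢ(p) have π-weight at least eᵢ. That is (14) applied to the coins p⟨x⟩. Hence T embeds in this forest framework.

**Surjectivity.** Take a forest state. It consists of a state r of D(Q) and tip states pᵢ, with r(x) ≥ eᵢ on the support of pᵢ. Choose p in T with π(p) = r. I show how to correct p at any one tip i without disturbing the other readings.

Take a with φᵢ(a) = 1 and ‖a‖ = eᵢ, and put aᵢ = g a bᵢ. Then φᵢ sends aᵢ to 1, and every other φⱼ sends it to 0. Under π, its outcome 1 has weight eᵢ, by minimality. Its outcome 0 has weight 1, because of the factor g.

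Choose a state q of T on the support of pᵢ with φᵢ(q) = pᵢ, and let p′ = aᵢ(q, p). Then φᵢ(p′) = pᵢ, the other tips are unchanged, and

π(p′)(x) = eᵢ π(q)(x) + r(x) = r(x).

So any finitely many tips can be corrected. For each i, the states p with π(p) = r and φᵢ(p) = pᵢ form a closed set. By compactness, one state is correct at all tips. The embedding is therefore an isomorphism.

If T has finitely many coins, Q is finite, there are finitely many bᵢ, and no reading maps onto the probabilistic framework. This gives the theorem's second sentence.

### 7.10 Consequences

**Independence and causation at the nodes.** Projections to nodes are readings, so they preserve solutions, interventions, and independences. States differ iff they differ at some node, which settles the claim about causation.

Suppose X ⫫ Y | Z at every node. Take a conditional l of Y given Z in the forest framework. At any node, w(z, x, y) = w(z)k(z)(x)l′(z)(y) for some k and l′. Both w(z)l′(z)(y) and w(z)l(z)(y) equal w(z, y), so l can replace l′. Thus w(z, x, y) = w(z, x)l(z)(y) at every node, which is the required independence.

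**Lotteries.** If there are no tips, let u(f) be the indicator of f's image at every node. Conversely, take a fair infinite lottery and a tip. All infinite sets of tickets with infinite complements get the same weight v there. The residue classes modulo 3 give both v + v = v and 3v = 1, which is impossible on a tip's scale.

**The Markov condition and two desiderata.** In a graphoid framework, (4) makes the solution independent of the topological order. By (1), later variables don't affect the joint state of earlier ones. Listing a variable's non-descendants first gives the Markov condition. Once every directed path from X to Y is cut by an intervention, Y can be listed before X, so X no longer causes Y.

For common causes, I adapt UF's argument. Suppose X and Y are dependent. Let Z be the earliest variable not yet frozen. If freezing Z at some value leaves X and Y dependent, do so and repeat. This must stop, as settled variables are independent. When it stops, the joint state of X and Y is r[z ↦ p(z) ⊗ q(z)], where p(z) and q(z) are their states with Z set to z. If p or q were constant, (1) and (4) would make X and Y independent. So, with the same variables frozen, Z is or causes X, and is or causes Y.

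**The sibling theorem.** In a weight framework, let the unsettled coin a have weights (u, u′) on (1, 0). If up = uq for some p ≠ q, then (8) has the solution a ⊗ q, and the dependence condition fails. This happens in three cases.

1. *There are nodes m < n.* Let e be κ of the indicator of the nodes at or below m. It's an idempotent with eₘ = 1, eₙ = 0, and e + 1 = 1. Take a = p = (e, 1) and q = (1, e).
2. *There are several nodes, all incomparable.* Let a be settled on 1 at one node and on 0 at the others. Take p = a and q = 1.
3. *There is one node, with ranks [0, 1] or {0, …, n} for n ≥ 2.* Some weight u ≠ 0 has u² = 0. Take a = p = (u, 1) and q = 0.

The five listed frameworks remain. The deterministic one has no unsettled coins. In the other four, an unsettled coin has two nonzero weights, and nonzero weights cancel in products. If X and Y were independent in (8), the solution would be a ⊗ r, with up = ur and u′q = u′r. Hence p = r = q. So all five satisfy the condition.

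They are pairwise non-isomorphic. The first three have two, three, and countably infinitely many coins, and the last two have uncountably many. Of those two, only the ranking framework has a fair coin h with hh = h.

## References

Cho, K., & Jacobs, B. (2019). Disintegration and Bayesian inversion via string diagrams. *Mathematical Structures in Computer Science*, 29.

Cho, K., Westerbaan, B., & van de Wetering, J. (2020). Dichotomy between deterministic and probabilistic models in countably additive effectus theory. arXiv:2003.10245.

Clifford, A. H. (1958). Connected ordered topological semigroups with idempotent endpoints I. *Transactions of the AMS*, 88.

Coumans, D., & Jacobs, B. (2013). Scalars, monads, and categories. In *Quantum Physics and Linguistics*. Oxford University Press.

Cox, R. T. (1946). Probability, frequency and reasonable expectation. *American Journal of Physics*, 14.

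Darwiche, A., & Ginsberg, M. (1992). A symbolic generalization of probability theory. *Proceedings of AAAI*.

Dubois, D., & Prade, H. (1988). *Possibility Theory*. Plenum.

Faucett, W. M. (1955). Compact semigroups irreducibly connected between two idempotents. *Proceedings of the AMS*, 6.

Fritz, T. (2020). A synthetic approach to Markov kernels, conditional independence and theorems on sufficient statistics. *Advances in Mathematics*, 370.

Fritz, T., Gonda, T., Houghton-Larsen, N. G., Lorenzin, A., Perrone, P., & Stein, D. (2023). Dilations and information flow axioms in categorical probability. arXiv:2211.02507.

Gierz, G., Hofmann, K. H., Keimel, K., Lawson, J. D., Mislove, M., & Scott, D. S. (2003). *Continuous Lattices and Domains*. Cambridge University Press.

Halpern, J. Y. (1999). A counterexample to theorems of Cox and Fine. *Journal of Artificial Intelligence Research*, 10.

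Halpern, J. Y. (2001). Conditional plausibility measures and Bayesian networks. *Journal of Artificial Intelligence Research*, 14.

Hausman, D., & Woodward, J. (1999). Independence, invariance and the causal Markov condition. *British Journal for the Philosophy of Science*, 50.

Jipsen, P., & Montagna, F. (2009). The Blok–Ferreirim theorem for normal GBL-algebras and its application. *Algebra Universalis*, 60.

Kearnes, K. (1995). Semilattice modes I: The associated semiring. *Algebra Universalis*, 34.

Lewis, D. (1973). *Counterfactuals*. Blackwell.

Mostert, P. S., & Shields, A. L. (1957). On the structure of semigroups on a compact manifold with boundary. *Annals of Mathematics*, 65.

Reichenbach, H. (1956). *The Direction of Time*. University of California Press.

Spohn, W. (1988). Ordinal conditional functions. In *Causation in Decision, Belief Change, and Statistics II*. Kluwer.

Strauss, D. P. (1968). Topological lattices. *Proceedings of the London Mathematical Society*, 18.

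von Neumann, J. (1951). Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 12.

Westerbaan, A., Westerbaan, B., & van de Wetering, J. (2020). A characterisation of ordered abstract probabilities. *Proceedings of LICS*.

Wysocki, T. The underdeterministic framework. Cited as UF.
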